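# Regenerative Memory Characterizes Convergence of Networked Epidemics under Arbitrary Monotone Local Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a disease on a strongly connected network of sub-populations, each of which scales its contacts by a nonincreasing function of a weighted count of its own past infections. The model covers SIS epidemics, and SIR, SEIR and infection-age epidemics with births and deaths. Among piecewise Lipschitz, exponentially decaying weightings, we find all those for which such feedback is guaranteed to converge. They are the regenerative kernels of Kingman. With these kernels, on every network and for all responses, counts that start below their caps stay below them, and the epidemic converges to the disease-free or the unique endemic equilibrium. For every other weighting and every fixed disease in the class, there is a directed network, with agent-dependent memory lengths and responses, on which an open set of initial conditions produces small waves that never die out. This applies to every delayed count and every count with finite memory. It can happen while the endemic equilibrium is linearly stable.

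## 1. Introduction

The global theory of epidemics on networks began with Lajmanovich and Yorke (1976), who showed that the susceptible-infected-susceptible (SIS) model always settles at an equilibrium. The same is now known for multi-group models with lasting immunity and distributed delays (Guo et al., 2008; Li et al., 2010), and for wide classes of single-population models (Magal et al., 2010; Earn and McCluskey, 2025). Those results do not address contacts that are adjusted in response to case counts.

Health authorities make such adjustments to keep hospitals within capacity. Controllers with hard guarantees for one population are given by Molnár et al. (2021) and Berger (2022). For networks, Wang et al. (2022) proposed that agent $i$ multiply its infection rate by $1-c_ix_i$, where $x_i$ is its infected fraction. In the SIS model this keeps $x_i\le 1/c_i$, and they obtain convergence to the endemic equilibrium when all $c_i\ge2$. They leave open the range $1<c_i<2$, the SIR and SEIR models, and agents that do not comply.

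Their controller raises a more basic question. In the SIS model, $x_i$ is a count of past infections with exponential weights. For other diseases, prevalence, hospital occupancy and weekly case totals are counts with other weights. *Which count should an agent feed back, so that the controller works on every network?*

The closest earlier work concerns the information index of behavioral epidemiology, for a single population. There, d'Onofrio and Manfredi (2009) found local stability when prevalence is remembered with exponential weights, and oscillations for an Erlang kernel. Incidence-based indices are treated by d'Onofrio and Manfredi (2022) and Andò et al. (2025). Buonomo et al. (2025a,b) give sufficient stability conditions for general infectivity profiles. We know of no earlier characterization of the kernels that give global convergence for all monotone responses.

*Contributions:* We give this characterization for the model of Section 2; see Theorem 1. It consists of the following results.

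(i) With regenerative weights and initial data below the caps, no cap is ever reached, and the epidemic converges globally for arbitrary nonincreasing Lipschitz responses; see Propositions 1–3.

(ii) Consequently, a local controller can enforce a limit on any linear disease burden, and restrict contacts at equilibrium only where that limit is nearly reached; see Corollary 1.

(iii) For any other shape of the weights and any fixed disease, some directed network has sustained waves, provided that agents may choose their own memory lengths and responses. The waves survive small changes of the initial data and the contact rates; see Proposition 4.

The proof of (i) combines the logarithmic Lyapunov function and graph weights of Guo et al. (2008) and Li et al. (2010) with the inequality of Zames and Falb (1968). Result (iii) is the harder part, and it cannot be obtained by linearization. It is related in spirit to necessity results for Zames–Falb multipliers (Khong and Su, 2021; Kharitenko and Scherer, 2022), which concern other interconnections and are not used here.

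Section 2 sets up the model and the problem. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbb R_+=[0,\infty)$, $x_+=\max(x,0)$ and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is the supremum norm, $*$ is convolution, $\hat k$ is the Laplace transform, and $\langle y\rangle$ is the mean of a periodic function.

A *kernel* is a right-continuous function $k:\mathbb R_+\to\mathbb R_+$ that is Lipschitz apart from finitely many jumps and satisfies $k(a)+|k'(a)|\le Ce^{-\eta a}$ a.e., for some $C,\eta>0$. It is extended by zero to $a<0$, and $\mathrm{TV}(k)$ is its total variation on $\mathbb R$. The convolution of a kernel with a bounded function is Lipschitz.

## 2. Problem Formulation

### 2.1 Open-loop networked model

Each of $n$ agents is a sub-population. Let $J_i(t)$ be the rate of new infections in agent $i$. Its force of infection and its susceptible fraction are

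$$\lambda_i=\sum_{j=1}^nK_{ij}*J_j,\qquad s_i(t)=1-\int_0^\infty e^{-\mu_ia}J_i(t-a)\,da. \tag{1}$$

Here $K_{ij}(a)$ is the infectivity towards agent $i$ of a case in agent $j$, at time $a$ after infection. The second formula gives

$$\dot s_i=\mu_i(1-s_i)-J_i. \tag{2}$$

Without control, $J_i=s_i\lambda_i$.

**Assumption 1.** Each $\mu_i$ is positive, each $K_{ij}$ is a kernel, and the matrix $N=[\,\|K_{ij}\|_1]$ is nonzero and irreducible.

Let $R_0$ be the spectral radius of $N$. The SIS model with healing rates $\gamma_i>0$ is the case $\mu_i=\gamma_i$ and $K_{ij}(a)=\beta_ia_{ij}e^{-\gamma_ja}$. For SIR, SEIR and longer stage chains, $\mu_i$ is the birth and death rate, and $K_{ij}(a)$ is $\beta_ia_{ij}$ times the probability of being alive and infectious at time $a$. Models such as SIRS, in which the time spent outside the susceptible class is not exponential, are not covered.

### 2.2 Modified model with local control inputs

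A *sensor* is a nonzero kernel $w$. For $\tau>0$, the sensor $w_\tau(a)=w(a/\tau)$ has the same shape and a rescaled memory length.

A *response* is a nonincreasing Lipschitz function $\phi:\mathbb R_+\to[0,1]$ with $\phi(0)=1$. Its *cap* is $\bar z=\inf\{z:\phi(z)=0\}\in(0,\infty]$.

Given sensors $w_i$ and responses $\phi_i$, the controlled system is

$$J_i(t)=\phi_i(z_i(t))\,s_i(t)\,\lambda_i(t),\qquad z_i=w_i*J_i,\qquad t\ge0. \tag{3}$$

An agent that does not comply has $\phi_i\equiv1$. The controller of Wang et al. (2022) has $w_i(a)=e^{-\gamma_ia}$ and $\phi_i(z)=(1-c_iz)_+$.

**Assumption 2.** The history $J_i(t)$, $t<0$, is bounded, measurable and nonnegative. It satisfies $\sup_{t\le0}z_i(t)<\bar z_i$ and $\inf_{t\le0}s_i(t)>0$.

Under these assumptions, (3) has a unique solution, which is continuous and nonnegative on $\mathbb R_+$. Indeed, replace $s_i$ by $(s_i)_+$ and use successive approximations. The bound $J_i\le\lambda_i$ excludes blow-up, and (2) then gives $s_i>0$.

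It follows from (1) that $\int_{t-1}^tJ_i\le e^{\mu_i}$ for all $t$. Hence $\lambda_i$ and $J_i$ are bounded. By (3), $J_i$ is then Lipschitz on $\mathbb R_+$, with a constant that depends on the history only through its supremum.

**Problem 1.** Find all sensor shapes for which, on every network and for all memory lengths and responses,

i) $z_i(t)<\bar z_i$ for all $i\in[n]$ and $t\ge0$; and

ii) $J(t)$ converges as $t\to\infty$.

An equilibrium is called *stable* if histories uniformly close to it give solutions uniformly close to it.

## 3. Main results

### 3.1 Regenerative sensors and the caps

**Definition 1.** A sensor $w$ is *regenerative* if $w(0)>0$ and there are $\alpha>0$ and a finite nonnegative measure $\nu$ on $(0,\infty)$ such that

$$\frac{w(0)}{\hat w(p)}=p+\alpha+\int(1-e^{-pa})\,\nu(da),\qquad p>0. \tag{4}$$

**Remark 1.** The function $w/w(0)$ is a $p$-function in the sense of Kingman (1972). Suppose that a case enters some state at the moment of infection, leaves it for good at rate $\alpha$, and makes excursions of length $a$ at rate $\nu(da)$. Then $w(a)/w(0)$ is the probability of being in that state at time $a$. Exponential sensors correspond to $\nu=0$.

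Rescaling the memory length preserves (4). Since $\hat w$ is analytic and positive at $0$, we have $w(0)=\alpha\|w\|_1$ and $\int a\,\nu(da)<\infty$. Inverting the transform shows that $w$ is absolutely continuous on $\mathbb R_+$, with

$$w'=-(\alpha+\nu(0,\infty))\,w+\nu*w. \tag{5}$$

**Lemma 1.** *Let $w$ be regenerative. Let $J\ge0$ be bounded on $\mathbb R$ and continuous on $\mathbb R_+$, and put $z=w*J$.*

*(a) Suppose that $J\le\Lambda\phi(z)$ on $\mathbb R_+$, for a constant $\Lambda$ and a response $\phi$ with cap $\bar z>\sup_{t\le0}z(t)$. Then $\sup_{t\in\mathbb R}z(t)<\bar z$.*

*(b) Let $J^*>0$ and $z^*=\|w\|_1J^*$. Let $f$ be continuous and nondecreasing on a compact interval that contains $z^*$ and the range of $z$, with $f(z^*)=0$. Put $\Phi(z)=\int_{z^*}^zf$. Then, for $0\le t_0\le t_1$,*

$$w(0)\int_{t_0}^{t_1}(J-J^*)f(z)\ \ge\ \alpha\int_{t_0}^{t_1}(z-z^*)f(z)-\Big(1+\int a\,\nu(da)\Big)\sup_{t\le t_0}\Phi(z(t)).$$

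*Proof.* By (5), for $t>0$,

$$w(0)J(t)=\dot z(t)+\alpha z(t)+\int\big(z(t)-z(t-a)\big)\nu(da). \tag{6}$$

(a) The case $\bar z=\infty$ is clear. Otherwise choose $\ell\in(\sup_{t\le0}z,\bar z)$ with $w(0)\Lambda\phi(\ell)<\alpha\ell$. At a first time with $z=\ell$, the integral in (6) would be nonnegative. This would give $\dot z<0$, which is impossible.

(b) Subtract $w(0)J^*=\alpha z^*$ from (6) and multiply by $f(z(t))$. Convexity of $\Phi$ gives

$$\big(z(t)-z(t-a)\big)f(z(t))\ge\Phi(z(t))-\Phi(z(t-a)).$$

Integrate over $[t_0,t_1]$ and discard the nonnegative terms at the upper end. ∎

**Proposition 1.** *Consider system (3) under Assumptions 1 and 2, with regenerative sensors. Then $\sup_tz_i(t)<\bar z_i$ and $\inf_ts_i(t)>0$ for every $i$.*

*Proof.* Since $\lambda_i$ is bounded, Lemma 1(a) applies to $z_i$. It also applies to $1-s_i$, with sensor $e^{-\mu_ia}$ and response $(1-z)_+$. ∎

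### 3.2 Convergence with regenerative sensors

The following fact is used twice. Let $(J^*,s^*)$ be an equilibrium and $e_i=s_i-s_i^*$. By (2), $e_i$ and $\dot e_i$ are Lipschitz on $\mathbb R_+$, and $J_i-J_i^*=-\dot e_i-\mu_ie_i$. Barbalat's lemma therefore gives

$$\int_0^\infty e_i^2<\infty\quad\Longrightarrow\quad J_i(t)\to J_i^*. \tag{7}$$

The Lipschitz bounds are uniform over bounded sets of histories. Hence $\sup_{t\ge0}|J_i-J_i^*|$ is small whenever the integral in (7) is small.

**Proposition 2.** *In the setting of Proposition 1, let $R_0\le1$. Then the disease-free equilibrium $J=0$ is stable and attracts every solution.*

*Proof.* Let $\pi$ be a positive left Perron vector of $N$, and let $d$ be the supremum of the history. By (1),

$$\sum_i\pi_i\int_0^t(\lambda_i-J_i)\le Cd,$$

with $C$ independent of $t$ and of the history. Put $x_i=1-s_i$. Then

$$\lambda_i-J_i\ge x_i\lambda_i\ge x_iJ_i=x_i\dot x_i+\mu_ix_i^2.$$

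Thus $\int_0^\infty x_i^2=O(d+d^2)$, and both claims follow. ∎

**Proposition 3.** *In the setting of Proposition 1, let $R_0>1$. Then there is a unique nonzero equilibrium $J^*$. It is positive and stable, and it attracts every solution that is not identically zero on $\mathbb R_+$.*

*Proof. Step 1: existence.* The function

$$G_i(J)=\frac{J}{\phi_i(\|w_i\|_1J)\,(1-J/\mu_i)}$$

is an increasing homeomorphism from a bounded interval $[0,\bar J_i)$ onto $\mathbb R_+$, and $G_i(J)/J\to1$ as $J\to0$. The map $J\mapsto G^{-1}(NJ)$ is continuous, monotone and bounded. It increases a small multiple of the right Perron vector of $N$. The iterates of that vector converge to a positive equilibrium $J^*$.

*Step 2: a lower bound.* By Proposition 1, $J_i\ge c\lambda_i$ on $\mathbb R_+$ for some $c>0$. Some $J_j$ is positive on an open interval $U\subset\mathbb R_+$, and every nonzero $K_{il}$ is positive on an open interval. Following a closed walk through $j$, we find an open interval $U'\subset(0,\infty)$ such that $J_j>0$ on $U+mU'$ for all $m\ge1$. These intervals cover a half-line. By irreducibility, all $J_i$ are positive on some $[t_0,\infty)$.

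Choose $0<a_0<a_1$ and $\kappa\in(0,1)$ with $c\sum_j\int_{a_0}^{a_1}K_{ij}\ge\kappa$ for all $i$. The function $\underline J(t)=\min_i\min_{[t_0,t]}J_i$ satisfies $\underline J(t+a_0)\ge\kappa\underline J(t)$ for $t\ge t_0+a_1$. Hence $|\log J_i(t)|=O(t)$.

*Step 3: the network inequality.* Put

$$h(u)=u-1-\log u,\qquad v_i=\frac{J_i}{J_i^*},\qquad u_i=\frac{\lambda_i}{\lambda_i^*},\qquad P_{ij}=\frac{K_{ij}J_j^*}{\lambda_i^*}.$$

Then $u_i=\sum_jP_{ij}*v_j$. The matrix $[\,\|P_{ij}\|_1]$ is stochastic and irreducible; let $\pi>0$ be its stationary vector.

Let $m_i(t)=\sum_j\int_0^{t-t_0}P_{ij}=1-O(e^{-\eta t})$. For large $t$ define

$$\bar u_i(t)=\frac1{m_i(t)}\sum_j\int_0^{t-t_0}P_{ij}(a)v_j(t-a)\,da.$$

Since $0\le u_i-m_i\bar u_i=O(e^{-\eta t})$, we have $h(u_i)\le h(\bar u_i)+O(e^{-\eta t})$. Jensen's inequality and Step 2 now give

$$h(u_i(t))\le\sum_j\int_0^{t-t_0}P_{ij}(a)\,h(v_j(t-a))\,da+O(te^{-\eta t}).$$

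Multiply by $\pi_i$, sum over $i$ and integrate. As $h\ge0$, we obtain

$$\sum_i\pi_i\int_{t_0}^{t_1}\big(h(u_i)-h(v_i)\big)\le C\qquad\text{for all }t_1\ge t_0. \tag{8}$$

*Step 4: the local inequality.* The function $r\mapsto h(e^r)$ is convex, so $h(u)-h(v)\ge(v-1)\log(u/v)$. By (3),

$$h(u_i)-h(v_i)\ge(v_i-1)\log\frac{\phi_i(z_i^*)}{\phi_i(z_i)}+(v_i-1)\log\frac{s_i^*}{s_i}.$$

The first logarithm is a nondecreasing function of $z_i$, and the second is a nondecreasing function of $1-s_i$. By Proposition 1, Lemma 1(b) applies to both terms. Since $(s^*-s)\log(s^*/s)\ge(s-s^*)^2$ for $s,s^*\in(0,1]$,

$$\int_{t_0}^{t_1}\big(h(u_i)-h(v_i)\big)\ge\frac{\mu_i}{J_i^*}\int_{t_0}^{t_1}(s_i-s_i^*)^2-C'. \tag{9}$$

Together, (7), (8) and (9) give $J(t)\to J^*$. Every equilibrium satisfies Assumption 2, so $J^*$ is the only nonzero one.

*Step 5: stability.* If the history is uniformly close to $J^*$, then $J$ is positive on $\mathbb R$. Take $t_0=0$ and apply Jensen's inequality directly to $u_i=\sum_jP_{ij}*v_j$. The constants in (8) and (9) then tend to zero with the distance of the history from $J^*$. So does the integral in (7). ∎

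These results allow arbitrarily steep responses. This removes a drawback of the linear law $1-c_ix_i$, which restricts contacts even far below capacity.

**Corollary 1.** *Let the burden of agent $i$ be $H_i*J_i$, for a nonzero kernel $H_i$, and let $C_i>0$ be its capacity. For each $\varepsilon\in(0,1)$ there are a sensor and a response, depending only on $H_i$, $C_i$ and $\varepsilon$, with the following properties under Assumptions 1 and 2. The burden stays below $C_i$, and the solution converges. Every agent that restricts contacts in the limit has limiting burden at least $(1-\varepsilon)C_i$.*

*Proof.* Drop the index $i$. Take $w(a)=e^{-\alpha a}$ and put $D=\alpha\|H\|_1+\mathrm{TV}(H)$, with $\alpha$ so large that $\alpha\|H\|_1\ge(1-\varepsilon/2)D$. Let $\phi$ have cap $\bar z=C/D$ and equal $1$ on $[0,(1-\varepsilon/2)\bar z]$.

Since $J=\dot z+\alpha z$, integration by parts gives $H*J\le D\sup z<C$. If $\phi(z^*)<1$, the limiting burden $\alpha\|H\|_1z^*$ exceeds $(1-\varepsilon/2)^2C$. ∎

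### 3.3 Sustained waves with every other sensor

A *disease* is a pair $(g,\mu)$, where $g$ is a kernel with $\|g\|_1=1$ and $\mu>0$. Given a disease and a sensor $w$, consider the systems (3) with

$$K_{ij}=a_{ij}\,g,\qquad\mu_i=\mu,\qquad w_i=w_{\tau_i}, \tag{10}$$

where $A=[a_{ij}]$ is nonnegative, nonzero and irreducible, and $\tau_i>0$.

**Proposition 4.** *Let $w$ be a sensor that is not regenerative. For every disease and every value $R_0>1$, there is a system (10), with smooth responses and finite caps, that has the following property. There is an open ball of histories in the supremum norm, all satisfying Assumption 2, from none of which $J(t)$ converges. This failure of convergence persists for every nonnegative matrix sufficiently close to $A$.*

The proof has four parts. Lemma 2 finds one waveform that the feedback amplifies. Lemma 3 uses agents with long memory to reshape waves with arbitrarily small loss, so that the amplification can be repeated. Lemma 4 builds a narrow-band filter out of agents. Finally, the amplifier and the filter are joined in a loop.

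The first lemma adapts a classical resolvent argument from potential theory (see Berg and Forst, 1975). It uses two known results.

- *The Paley–Wiener theorem.* If $k\in L^1(\mathbb R_+)$ and $1+\hat k\ne0$ on $\operatorname{Re}p\ge0$, then $r+k*r=k$ has a solution $r\in L^1(\mathbb R_+)$ (Gripenberg et al., 1990, Ch. 2).
- *Closure of Bernstein functions.* These are the functions $c_0+c_1p+\int(1-e^{-pa})\nu(da)$ with $c_0,c_1,\nu\ge0$ and $\int\min(1,a)\,\nu(da)<\infty$. A finite pointwise limit of them on $(0,\infty)$ is again one (Schilling et al., 2012, Ch. 3).

**Lemma 2.** *If $w$ is not regenerative, there are $\tau>0$, a real trigonometric polynomial $y$ with period $2\pi$ and mean zero, and a smooth nondecreasing Lipschitz function $f$, such that*

$$\langle y\,f(w_\tau*y)\rangle<0. \tag{11}$$

*Proof.* Suppose that (11) never holds. Taking $y=\cos$ and $f(z)=z$ gives $\operatorname{Re}\hat w\ge0$ on the imaginary axis. By the maximum principle, the same holds on $\operatorname{Re}p\ge0$.

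By approximation and a change of time scale, $\langle(y-\langle y\rangle)(w*y)_+\rangle\ge0$ for every continuous periodic $y$, of any period. Apply this to the $\ell$-periodization $y_\ell$ of a continuous function $y$ with compact support. We get

$$\int y\,(w*y_\ell)_+\ge\Big(\int y\Big)\big\langle(w*y_\ell)_+\big\rangle=O(1/\ell).$$

Let $\ell\to\infty$. Since $w$ is bounded, a density argument yields

$$\int y\,(w*y)_+\ge0\qquad\text{for all }y\in L^1(\mathbb R). \tag{12}$$

For $q>0$, the Paley–Wiener theorem gives $r_q\in L^1(\mathbb R_+)$ with $r_q+q\,w*r_q=w$. Let $\chi\ge0$ be continuous with compact support. Put $z=-r_q*\chi$ and $y=-\chi-qz$. Then $w*y=z$, and (12) gives $0\le\int yz_+\le-q\int z_+^2$. Thus $z\le0$ for every such $\chi$, and so $r_q\ge0$.

Put $\psi=1/\hat w$. The function

$$\frac{q\psi}{q+\psi}=q-q^2\hat r_q$$

is positive at $0$, and it is a Bernstein function because $r_q\ge0$. Letting $q\to\infty$ shows that $\psi$ is a Bernstein function.

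Its coefficients are $c_0=1/\|w\|_1>0$ and $c_1=\lim_{p\to\infty}\psi(p)/p$. Since $p\hat w(p)=w(0)+O(1/p)$, we obtain $w(0)>0$, $c_1=1/w(0)$ and $\psi(p)-c_1p=O(1)$. The last relation shows that the measure is finite. Hence $w$ is regenerative, a contradiction. ∎

We next describe how an agent acts on small oscillations. An *element* is the map $u\mapsto y$ on bounded functions on $\mathbb R$ defined by

$$y+f(w_\tau*y)=u, \tag{13}$$

where $f$ is smooth and nondecreasing and $\mathrm{Lip}(f)\|w_\tau\|_1\le\frac12$. It is well defined by the contraction principle. A *delay* is a map $u\mapsto u(\cdot-\theta)$ with $\theta>0$. A *circuit* is a map built from finitely many elements and delays by composition and convex combination.

Circuits are causal and Lipschitz, and they commute with time shifts. They therefore preserve periodicity, uniform continuity and Lipschitz continuity of the input.

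**Lemma 3.** *If $w$ is not regenerative, there is a circuit $F$, all of whose functions $f$ are bounded, such that $b=\langle e^{-\mathrm it}F(\cos)\rangle$ satisfies $|b|\ge3$.*

*Proof.* Boundedness can be arranged at the end, by flattening each $f$ outside the compact interval that is visited when the input is $\cos$.

The element with $f(z)=\varepsilon z$ multiplies the $k$-th Fourier coefficient by $(1+\varepsilon\tau\hat w(\mathrm ik\tau))^{-1}$. If $\operatorname{Re}\hat w(\mathrm i\tau)<0$ for some $\tau>0$, this factor has modulus greater than $1$ for $k=1$ and small $\varepsilon$. A long chain of such elements then proves the lemma.

Assume from now on that $\operatorname{Re}\hat w\ge0$ on the imaginary axis. The bounded integrable function $w(|t|)$ has a nonnegative Fourier transform, which is therefore integrable. By Fourier inversion, $w$ has no jumps on $(0,\infty)$ and $w(0)>0$. We normalize $w(0)=1$. Integration by parts and the Riemann–Lebesgue lemma give

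$$\tau\hat w(\mathrm ik\tau)\to\frac1{\mathrm ik}\qquad(\tau\to\infty,\ k\ne0). \tag{14}$$

Let $\mathcal R$ be the uniform closure of $\{F(\cos):F\text{ a circuit}\}$. It is convex and invariant under all circuits. In particular, it is invariant under shifts and under the addition of constants.

Choose $L\ge2$ divisible by every frequency of the polynomial in (11). Let $V$ be the span of $\cos kt$ and $\sin kt$ over the positive divisors $k$ of $L$, with the inner product $\langle uv\rangle$ and its norm $|\cdot|$. Let $\Pi$ be the orthogonal projection onto $V$, and let $Iu$ be the primitive of $u\in V$ with mean zero. Put $B=\mathcal R\cap V$. It suffices to prove that $B=V$.

*Step 1: $\Pi y\in B$ for every Lipschitz $y\in\mathcal R$.* Consider Fourier multipliers bounded by $1$. Call one *allowed* if it maps into $\mathcal R$ every $y\in\mathcal R$ that has mean zero and an absolutely convergent Fourier series. Allowed multipliers are closed under products, convex combinations and pointwise limits.

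For small $\varepsilon$, the multiplier $(1+\varepsilon\tau\hat w(\mathrm ik\tau))^{-1}$ is allowed. Hence so is $\exp(-\theta\tau\hat w(\mathrm ik\tau))$ for $\theta\ge0$. By (14), so is $e^{\mathrm i\theta/k}$. The averages of $e^{\mathrm i\theta/k}$ over $\theta=2\pi L,4\pi L,\dots,2\pi mL$ tend, as $m\to\infty$, to $1$ if $k$ divides $L$ and to $0$ otherwise. Thus $\Pi$ is allowed. Since Lipschitz functions have absolutely convergent Fourier series, the claim follows.

*Step 2: tangent directions.* For $u\in B$, let $\mathcal T(u)$ be the closed convex cone generated by $B-u$. Let $f$ be smooth, nondecreasing and Lipschitz. The element with function $\varepsilon f$ maps $u$ to a Lipschitz function of the form $u-\varepsilon f(w_\tau*u)+O(\varepsilon^2)$. By Step 1,

$$-\Pi f(w_\tau*u)\in\mathcal T(u). \tag{15}$$

Letting $\tau\to\infty$ gives $-\Pi f(Iu)\in\mathcal T(u)$.

On $V$, the multiplier $e^{\mathrm i\theta/k}$ is the operator $e^{-\theta I}$, which is periodic in $\theta$. It therefore preserves $B$ for negative $\theta$ as well, and so $Iu\in\mathcal T(u)$. On the range of $Iu$, every polynomial has the form $cz-f(z)$ with $c\ge0$ and $f$ as above. Hence $\mathcal T(u)$ contains the subspace

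$$E(u)=\operatorname{span}\{\Pi\,(Iu)^m:m\ge1\}.$$

*Step 3: $0$ is an interior point of $B$.* The set $B$ contains $0$ and $u=-\sin t$. Each $\cos kt$ is a polynomial in $Iu=\cos t$. By Step 2 and shift invariance, $B$ spans $V$, so it has an interior point. The average of that point over the shifts by $2\pi m/(L+1)$, $0\le m\le L$, is again interior, and it equals $0$.

*Step 4: $E(u)=u^\perp$ for almost every $u\in V$.* Since $u\,(Iu)^m$ is a derivative, $E(u)\subset u^\perp$. Equality holds when some minor of size $\dim V-1$, formed from the vectors $\Pi(Iu)^m$, is nonzero. These minors are polynomials in $u$, so one example suffices.

Take $u=Z'$ with $Z=\cos Lt+\varepsilon\cos(t-1)$ and $\varepsilon>0$ small. Then $Z$ has exactly $2L$ critical points $t_j$, all nondegenerate. Its critical values

$$Z(t_j)=(-1)^j+\varepsilon\cos(j\pi/L-1)+O(\varepsilon^2)$$

are distinct.

Let $v\in V$ be orthogonal to $E(u)$. Then $\langle vZ^m\rangle=0$ for all $m\ge0$, so the image of the measure $v\,dt$ under $Z$ vanishes. Since $t_j$ is the only critical point on its level set,

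$$0=\int_{|Z-Z(t_j)|<r}v\,dt=\kappa_j\,v(t_j)\sqrt r+O(r)\qquad(r\to0),$$

with $\kappa_j>0$. Thus $v$ vanishes at all $2L$ zeros of $u$. For a suitable $c$, the trigonometric polynomial $v-cu$ has degree at most $L$ and has $2L+1$ zeros. Hence $v=cu$, and $E(u)=u^\perp$.

*Step 5: conclusion.* By Step 3, the gauge $n_B(u)=\inf\{c>0:u\in cB\}$ is finite, convex and Lipschitz. Consider a point $u\neq0$ at which it is differentiable and $E(u)=u^\perp$.

If $n_B(u)=0$, the gradient vanishes. Otherwise, the gradient has nonpositive inner product with every vector of $\mathcal T(u/n_B(u))$, and this cone contains $u^\perp$. In both cases the gradient is parallel to $u$.

Therefore $n_B(u)/|u|$ has zero gradient almost everywhere on the connected set $V\setminus\{0\}$, and it is constant. It follows that $B$ is either $V$ or a Euclidean ball centered at $0$.

Suppose that $B$ is a ball. By rescaling $y$ and the argument of $f$, we may place the polynomial $y$ of (11) on its boundary. Then (15) gives $\langle y\,f(w_\tau*y)\rangle\ge0$, which contradicts (11). Hence $B=V$. ∎

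We now bring in the disease. Let $\bar a=\int a\,g(a)\,da$ and, for $T\ge1$, let $g^T(a)=Tg(Ta)$. A *$T$-network* is a finite acyclic network with the following structure.

- Each agent applies an element (13) to its input, obtains $y_i$, and emits $g^T*y_i$.
- The input of an agent is either the external input or a convex combination of signals emitted by earlier agents.
- The output is a convex combination of emitted signals.
- Every agent lies on a path from the external input to the output.

The circuit $F$ of Lemma 3 defines a $T$-network $F^T$. Each element becomes one agent, and a delay $\theta$ becomes a chain of $\lceil\theta T/\bar a\rceil$ agents with $f=0$. There are a constant $C_F$, independent of $T$, and nonnegative measures $\sigma^T$ on $\mathbb R_+$ such that

$$\|F^T(u)\|\le\|u\|+C_F,\qquad|F^T(u)-F^T(v)|\le\sigma^T*|u-v|,\qquad\int(1+a)\,\sigma^T(da)\le C_F. \tag{16}$$

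Indeed, for an element take $\sigma^T=g^T*\sum_{m\ge0}(\mathrm{Lip}(f)\,w_\tau)^{*m}$, and for a delay take the corresponding convolution power of $g^T$. Bounds of the form (16) pass to compositions and convex combinations. The same induction, with the weak law of large numbers for the delays, shows that

$$\|F^T(u)-F(u)\|\to0\quad(T\to\infty)\qquad\text{for every continuous periodic }u. \tag{17}$$

**Lemma 4.** *Let $\varepsilon>0$ and $\vartheta\in\mathbb R$, and put $k_M(a)=M^{-1}e^{-a/M}\cos(a+\vartheta)$ for $a\ge0$. For every sufficiently large $M$, and then every sufficiently large $T$, some $T$-network acts as convolution with a function $k$ such that $\|k-k_M\|_1<\varepsilon$.*

*Proof.* A chain of $m_0$ elements with $f(z)=z/(2\|w_\tau\|_1)$ is convolution with a finite signed measure $\Theta$, where

$$\hat\Theta(0)=(2/3)^{m_0},\qquad\hat\Theta(\mathrm i)=\Big(1+\frac{\hat w(\mathrm i\tau)}{2\|w\|_1}\Big)^{-m_0}.$$

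Choose $m_0$, and then $\tau$, so that $|\hat\Theta(0)|+|\hat\Theta(\mathrm i)-1|<\varepsilon/2$.

Let $e_M(a)=M^{-1}e^{-a/M}$ for $a\ge0$. For each fixed $\theta$, $\|e_M(\cdot-\theta)-e_M\|_1\to0$ as $M\to\infty$. By dominated convergence, for $\omega\in\{0,1\}$,

$$\big\|\Theta*(e^{\mathrm i\omega a}e_M)-\hat\Theta(\mathrm i\omega)\,e^{\mathrm i\omega a}e_M\big\|_1\to0.$$

The function $e_M+k_M$ is nonnegative, and its integral tends to $1$. For large $M$, normalizing and approximating it in $L^1$ gives a smooth probability density $q$, with compact support in $(0,\infty)$, such that $\|\Theta*q-k_M\|_1<\varepsilon$.

Put $c_m=\int_{(m-1)\bar a/T}^{m\bar a/T}q$ and $q^T=\sum_{m\ge1}c_m(g^T)^{*m}$. This is a finite convex combination, so a chain of agents with $f=0$ realizes convolution with $q^T$. With $\gamma=\hat g(\mathrm i\omega/T)$, its Fourier transform is $\sum_mc_m\gamma^m$, which tends to $\hat q(\mathrm i\omega)$ as $T\to\infty$.

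We also need a uniform bound. We have $|\hat g(\mathrm i\omega)|\le C|1-\hat g(\mathrm i\omega)|/|\omega|$ for $\omega\ne0$. This holds because $1-\hat g(\mathrm i\omega)\sim\mathrm i\omega\bar a$ near $0$, $|\hat g(\mathrm i\omega)|<1$ for $\omega\ne0$, and $\hat g(\mathrm i\omega)=O(1/|\omega|)$ at infinity. Summation by parts then gives

$$\Big|\sum_mc_m\gamma^m\Big|\le\frac{|\gamma|}{|1-\gamma|}\sum_m|c_m-c_{m-1}|\le\frac{C\,\bar a\,\|q'\|_1}{|\omega|}.$$

The transforms are also bounded by $1$, so $q^T\to q$ in $L^2$. Both functions are probability densities and $q$ has compact support. Hence $\|q^T-q\|_1=2\int(q-q^T)_+\to0$.

The two chains in series have the kernel $k=\Theta*(g^T)^{*m_0}*q^T$, which tends to $\Theta*q$ in $L^1$. ∎

*Proof of Proposition 4.* Take $F$ and $b$ from Lemma 3. Choose $\vartheta$ with $e^{\mathrm i\vartheta}b=|b|$, and put $D=4C_F+1$. We choose in turn $\varepsilon$ small, $M$ large, $T$ large, and finally an amplitude $\delta$ small.

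Let $k$ be given by Lemma 4. Since $\|k_M\|_1\to2/\pi$, we may assume that $\|k\|_1\le3/4$. By (17), we may also assume that $\|F^T(\cos)-F(\cos)\|\le\varepsilon$.

*Step 1: the loop keeps oscillating.* Let $u$ be locally bounded and satisfy

$$u(t)=\cos t\quad(t<0),\qquad\big|u(t)-(k*F^T(u))(t)\big|\le\varepsilon\quad(t\ge0). \tag{18}$$

In this step, the constants in $O(\cdot)$ depend only on $C_F$.

By (16), the supremum $S$ of $|u|$ up to any given time satisfies $S\le\max\{1,\frac34(S+C_F)+\varepsilon\}$. Hence $|u|\le3C_F+1$, and $y=F^T(u)$ satisfies $|y|\le D$. By causality, these bounds up to a given time require (18) only up to that time.

Define

$$\xi(t)=\frac{e^{\mathrm i\vartheta}}M\int_0^\infty e^{-a/M}e^{-\mathrm i(t-a)}y(t-a)\,da.$$

Then $k_M*y=\operatorname{Re}(\xi e^{\mathrm it})$, and

$$M\dot\xi=-\xi+e^{\mathrm i\vartheta}e^{-\mathrm it}y,\qquad|\dot\xi|\le\frac{2D}M,\qquad u=\operatorname{Re}(\xi e^{\mathrm it})+O(\varepsilon)\ \text{ on }\mathbb R_+. \tag{19}$$

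For $t<0$ we have $y=F(\cos)+O(\varepsilon)$. Thus $\xi(0)=|b|+O(\varepsilon+1/M)$, and $|\xi(0)|\ge2$.

Suppose that $t_1>0$ is the first time at which $|\xi|=1$. Then $t_1\ge M/(2D)>2\pi$. The function $v(t)=\operatorname{Re}(\xi(t_1)e^{\mathrm it})$ is a shift of $\cos$, and

$$|u(t)-v(t)|\le O(\varepsilon)+\frac{4D\,(t_1-t)}M\qquad(t\le t_1).$$

For $t\ge0$ this follows from (19). For $t<0$ it holds because the last term is at least $2$.

By (16), $y=F(v)+O(\varepsilon+1/M)$ on $[t_1-2\pi,t_1]$. Shift invariance gives $\langle e^{-\mathrm it}F(v)\rangle=b\,\xi(t_1)$. Integrating (19) over this interval, we obtain

$$\Delta:=\xi(t_1)-\xi(t_1-2\pi)=\frac{2\pi}M\Big((|b|-1)\,\xi(t_1)+O(\varepsilon+1/M)\Big).$$

Hence $\operatorname{Re}(\overline{\xi(t_1)}\,\Delta)\ge2\pi/M$, while $|\Delta|\le4\pi D/M$. For $M>4\pi D^2$ this yields

$$|\xi(t_1-2\pi)|^2\le1-\frac{4\pi}M+\Big(\frac{4\pi D}M\Big)^2<1,$$

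which contradicts the choice of $t_1$. So $|\xi|>1$ on $\mathbb R_+$, and (19) gives

$$\limsup_{t\to\infty}u(t)\ge\tfrac12,\qquad\liminf_{t\to\infty}u(t)\le-\tfrac12. \tag{20}$$

*Step 2: the epidemic network.* Let $\mathcal O$ be the $T$-network that consists of $F^T$ followed by the filter of Lemma 4. Denote the parameters of its agents by $f_i$ and $\theta_i$, where $\theta_i$ is the memory length. Write its output as $\sum_jd_j\,g^T*y_j$.

Using this output as the external input gives the equations

$$y_i+f_i(w_{\theta_i}*y_i)=\sum_jc_{ij}\,g^T*y_j. \tag{21}$$

The matrix $[c_{ij}]$ is stochastic. It is irreducible because every agent of $\mathcal O$ lies on a path from the input to the output.

Choose $D'$ such that all $|y_i|\le D'-1$ in $\mathcal O$ whenever the external input is bounded by $D$. Define a system (10) by $a_{ij}=R_0c_{ij}$, $\tau_i=T\theta_i$, and

$$\phi_i\big(T\delta^2(\|w_{\theta_i}\|_1+\delta\zeta)\big)=\frac{1-\delta f_i(\zeta)}{R_0}\qquad\text{for }|\zeta|\le D'\|w_{\theta_i}\|_1.$$

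For small $\delta$, this prescribes a smooth nonincreasing function, with values in $(0,1)$, on a compact subinterval of $(0,\infty)$. Extend it to a smooth response with a finite cap. The reproduction number of this system is $R_0$.

*Step 3: comparison.* From now on, the constants in $O(\cdot)$ may depend on everything except $\delta$. Write a solution of (3) as

$$J_i(Tt)=\delta^2\big(1+\delta y_i(t)\big).$$

Let $y_i^0$ be the periodic signals in $\mathcal O$ for the external input $\cos$. Take any history with $\sup_{t<0}|y_i-y_i^0|<\delta$ for all $i$. These histories form an open ball, and they satisfy Assumption 2.

Let $t_*=\inf\{t\ge0:\max_i|y_i(t)|\ge D'\}$. For $0\le t\le t_*$ we have $s_i=1+O(\delta^2)$, and (3) reads

$$1+\delta y_i=\big(1-\delta f_i(w_{\theta_i}*y_i)\big)\Big(1+\delta\sum_jc_{ij}\,g^T*y_j\Big)+O(\delta^2).$$

Thus (21) holds with an error $O(\delta)$. This remains true if each $a_{ij}$ is changed by at most $\delta^2$.

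Put $u=\cos$ for $t<0$ and $u=\sum_jd_j\,g^T*y_j$ for $t\ge0$. For all $t\le t_*$, the $y_i$ satisfy the equations of $\mathcal O$ with external input $u$, up to errors $O(\delta)$. Elements are causal and Lipschitz. By induction along $\mathcal O$, the $y_i$ are therefore within $O(\delta)$ of the exact signals for the input $u$.

For small $\delta$, it follows that (18) holds up to time $t_*$. By Step 1, $|u|\le D$ up to that time, and so $|y_i|\le D'-1+O(\delta)<D'$. This forces $t_*=\infty$. Hence (20) holds, and at least one $J_j$ does not converge. ∎

### 3.4 The characterization

Propositions 1–4 together solve Problem 1.

**Theorem 1.** *Fix a disease $(g,\mu)$. For a sensor $w$, the following are equivalent.*

*(a) $w$ is regenerative.*

*(b) In every system (10), with arbitrary memory lengths and responses, $J(t)$ converges for every history that satisfies Assumption 2.*

*(c) In every such system, $J(t)$ converges for a set of histories that is dense, in the supremum norm, among those satisfying Assumption 2.*

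*When these conditions hold, no cap is reached. The limit is the disease-free equilibrium if $R_0\le1$. If $R_0>1$, it is the unique endemic equilibrium, unless $J\equiv0$ on $\mathbb R_+$.*

*Proof.* If (a) holds, every $w_\tau$ is regenerative. Propositions 1–3 then give (b) and the final assertions. Clearly (b) implies (c), and Proposition 4 shows that (c) implies (a). ∎

The answer does not depend on the disease. Latency in transmission never destroys convergence under a regenerative sensor, and any other sensor shape fails already for the SIS model.

**Remark 2.** Linear analysis does not detect condition (a). Suppose that $\operatorname{Re}\hat w\ge0$ on the imaginary axis and that the responses are smooth. A characteristic root $p$ of the endemic equilibrium satisfies

$$\Big(1+\kappa_i\hat w_i(p)+\frac{J_i^*/s_i^*}{p+\mu}\Big)v_i=\sum_j\hat P_{ij}(p)\,v_j,\qquad i\in[n],$$

for some $v\ne0$, where $\kappa_i=-J_i^*\phi_i'(z_i^*)/\phi_i(z_i^*)\ge0$. If $\operatorname{Re}p\ge0$, the factor on the left has real part greater than $1$, while $\sum_j|\hat P_{ij}(p)|\le1$. This is impossible at an index that maximizes $|v_i|$. The endemic equilibrium is therefore linearly stable on every network. If such a sensor is not regenerative, the waves of Proposition 4 coexist with that equilibrium.

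## 4. Examples

*The SIS controller.* The sensor of Wang et al. (2022) is exponential. An initial state with $x_i(0)<1/c_i$ corresponds to the constant history $J_i=\gamma_ix_i(0)$. For positive healing rates, Proposition 3 thus gives convergence for all $c_i>1$. This special case can also be treated by monotone systems theory. The same proposition covers the same controller in the SIR model with births and deaths, even if some agents do not comply.

*A non-exponential sensor that works.* For $w(a)=(e^{-a}+e^{-3a})/2$ we have $1/\hat w(p)=p+2-1/(p+2)$. This is (4) with $\alpha=3/2$ and $\nu(da)=e^{-2a}\,da$.

*Sensors that fail.* By (5), a regenerative sensor satisfies

$$w(a)\ge w(0)\,e^{-(\alpha+\nu(0,\infty))a}>0\qquad\text{for all }a\ge0.$$

Proposition 4 therefore applies to each of the following shapes.

| Measurement | Shape $w(a)$ | Reason |
|---|---|---|
| Any count with a reporting delay | zero near $a=0$ | $w(0)=0$ |
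| Prevalence after a latent stage | e.g. $e^{-a}-e^{-2a}$ | $w(0)=0$ |
| Moving total of cases | $\mathbf 1_{[0,1)}(a)$ | finite memory |
| Linearly tapered total | $(1-a)_+$ | finite memory |

For the last shape, $\operatorname{Re}\hat w(\mathrm i\omega)=(1-\cos\omega)/\omega^2\ge0$. By Remark 2, it gives a linearly stable endemic equilibrium on every network, although it sustains waves on some of them.

*A hospital limit.* Suppose that 2% of cases occupy a bed from day 10 to day 20, and that there is one bed per $10^4$ inhabitants. Then $\|H\|_1=0.2$ and $\mathrm{TV}(H)=0.04$. With $\alpha=1.8$ per day, the construction in Corollary 1 starts restrictions at $z_i=2.25\times10^{-4}$ and has the cap $2.5\times10^{-4}$.

For histories below this cap, the beds never fill, and an agent that is restricted at equilibrium uses more than 81% of them. The count solves $\dot z_i=-\alpha z_i+\phi_i(z_i)s_i\lambda_i$. It can be computed from the current values of $s_i$ and $\lambda_i$, without observing latent cases.

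## 5. Conclusion

For the model of Section 2, local monotone feedback converges on every network, for all responses and memory lengths, exactly when the count that is fed back is regenerative. Such counts also enforce hard capacity limits with arbitrarily little slack at equilibrium.

The networks of Proposition 4 are directed and may be large, their responses are tailored to the sensor, and their waves have small amplitude. We have not determined the answer for undirected networks, for a common memory length, or for the linear response alone. Waning immunity is a further direction.
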